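# THE COMPLEXITY OF MINIMIZING INCREASING CONVEX-ALONG-RAYS FUNCTIONS UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a $d$-dimensional polytope cut out of the nonnegative orthant by $m$ linear equations, and let $0<\varepsilon\le 1/2$. We consider the minimization over $P$, to within $\varepsilon$, of increasing convex-along-rays functions whose radial derivative on $P$ is at most one. The number of evaluations needed by the best randomized method is shown to lie between $\frac12\varepsilon^{-d}$ and $C^m\varepsilon^{-d}$, where $C$ is an absolute constant. A factor exponential in $m$ cannot be avoided in general. The proof rests on a covering theorem: every $d$-polytope with $d+m$ facets has a fractional covering of weight at most $C^m\varepsilon^{-d}$ by homothetic copies of ratio $\varepsilon$ which lie inside it.

**Key words.** Abstract convexity, increasing convex-along-rays functions, min-type functions, oracle complexity, homothetic coverings, analytic centre.

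## 1. Introduction

A function on $\mathbf R^n_+$ is called *ICAR* if it is increasing and is convex on each ray from the origin. Rubinov [10] proved that the lower semicontinuous ICAR functions are exactly the upper envelopes of shifted min-type functions. He also showed that every lower semicontinuous function on the unit simplex has an ICAR extension. The main motivation for this theory is global optimization. One evaluation of an ICAR function yields a global minorant, and the cutting angle method [1, 4, 11] uses these minorants in place of cutting planes. This raises the question of how many evaluations are really needed.

In this paper we answer the question for linearly constrained problems. Let
$$P=\{x\in\mathbf R^n_+: Ax=b\}$$
be a polytope of dimension $d=n-m$ given by $m$ independent equations, and let $\varepsilon\le1/2$. For finite ICAR functions with radial derivative at most one on $P$, we prove that the randomized complexity of $\varepsilon$-minimization lies between
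$$\tfrac12\,\varepsilon^{-d}\qquad\text{and}\qquad C^m\varepsilon^{-d}.$$
The constant $C$ does not depend on the dimension or on $A$ and $b$. Deterministic methods lose at most a further factor $n\ln n$. For nondegenerate $P$ a very simple method attains the upper bound: delete each variable with probability $\varepsilon$, evaluate the function at a uniformly distributed feasible point in the remaining variables, and repeat. We count evaluations only, and make no claim about the speed of the original cutting angle method.

The reduction of the problem to a covering problem follows a classical pattern in Lipschitz optimization [12]. The difficulty is to cover $P$ by copies of $\varepsilon P$ contained in $P$ with almost no waste. The closest results known to us are the following.

- Gorodzha [7] proved that every convex body has a fractional covering by $\varepsilon$-copies of weight at most $(1+\varepsilon)^d\varepsilon^{-d}$. These copies need not lie in the body, and for fixed $\varepsilon$ the weight exceeds the volume bound $\varepsilon^{-d}$ by a factor exponential in $d$.
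- Chen, He and Wu [6] used sparse random centres to cover a *simplex* by $\varepsilon^{-d}e^{o(d)}$ copies, for fixed $\varepsilon>1/2$. They deduced that the least ratio for which $2^d$ copies cover the simplex tends to $1/2$.

Our theorem applies to all polytopes and all ratios. For $\varepsilon\le1/2$ it shows that the waste in a fractional covering is controlled by the number of facets in excess of the dimension, and by nothing else. In particular, the limit $1/2$ of [6] holds for all polytopes with $d+o(d)$ facets or vertices, and for their affine images of dimension $d-o(d)$.

The proof uses weighted analytic centres [3] with independent exponential weights. The coordinates of such a centre behave like truncated exponential variables. This choice was suggested by the rate-distortion theory of the exponential distribution under a one-sided error [13].

## 2. Preliminaries

For vectors, $x\ge y$ and $x\gg y$ denote the weak and strict coordinatewise inequalities, and $x\cdot y$ is the inner product. We put $t^+=\max(t,0)$ and $\ln^+t=(\ln t)^+$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. As in [10], for nonzero $z\in\mathbf R^n_+$ we use the min-type function
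$$\langle 1/z,x\rangle=\min\{x_i/z_i: z_i>0\}.$$

DEFINITION 2.1. A function $f:\mathbf R^n_+\to\mathbf R$ is *ICAR* if $x\ge y$ implies $f(x)\ge f(y)$, and $t\mapsto f(tz)$ is convex on $[0,+\infty)$ for each $z$. The left derivative of this convex function at $t=1$ is the *radial derivative* $f'(z)$.

Such functions are lower semicontinuous [10]. Since $x\ge\langle1/z,x\rangle z$, they satisfy
$$f(x)\ge f(z)+f'(z)\big(\langle1/z,x\rangle-1\big).\tag{2.1}$$
Every increasing function $p$ which is positively homogeneous of degree one (IPH) is ICAR, with $p'(z)=p(z)$.

Throughout, $A$ is an $m\times n$ matrix of rank $m$ with columns $a_i$, and $d=n-m\ge1$. We assume that $P=\{x\ge0:Ax=b\}$ is bounded and contains a strictly positive vector. Then $0\notin P$, and $A^T\lambda\gg0$ for some $\lambda$. Every $d$-polytope with $d+m$ facets is affinely equivalent to such a set, with the slacks of the facets as coordinates.

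For $I\subset\{1,\dots,n\}$ let $A_I$ be the matrix with columns $a_i$, $i\in I$, and let
$$F_I=\{x\in P:x_i=0\ \text{ for } i\notin I\}.$$
We call $P$ *nondegenerate* if $A_I$ has rank $m$ whenever $F_I\ne\emptyset$. In this case each nonempty $F_I$ has dimension $|I|-m$. The volume of a convex set $F$ in its own dimension is denoted by $|F|$; a point has volume one.

For $z\in P$ and $0<\varepsilon<1$ put
$$P_\varepsilon(z)=\{x\in P:\langle1/z,x\rangle\ge1-\varepsilon\}=\{x\in P:x\ge(1-\varepsilon)z\}=(1-\varepsilon)z+\varepsilon P.$$

DEFINITION 2.2. The *covering number* $N(P,\varepsilon)$ is the least number of sets $P_\varepsilon(z)$, $z\in P$, whose union is $P$. A *fractional covering* is a Borel measure $\mu$ on $P$ such that
$$\mu\{z:x\in P_\varepsilon(z)\}\ge1\quad\text{for all } x\in P.$$
The infimum of the masses of these measures is denoted by $N^*(P,\varepsilon)$ (compare [2]).

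Suppose that a probability measure on $P$ gives mass at most $\theta$ to each $P_\varepsilon(z)$. Then $N^*(P,\varepsilon)\ge1/\theta$ by Fubini's theorem. The uniform measure gives
$$N(P,\varepsilon)\ge N^*(P,\varepsilon)\ge\varepsilon^{-d}.\tag{2.2}$$

We shall need three known facts.

1) *Determinants.* Let $A_I$ have rank $m$. For $v\gg0$ in $\mathbf R^I$ put
$$\Delta(v)=\det\sum_{i\in I}v_ia_ia_i^T=\sum_{B\subset I,\ |B|=m}(\det A_B)^2\prod_{i\in B}v_i.\tag{2.3}$$
Let the columns of $U$ be an orthonormal basis of $\ker A_I$. Jacobi's identity for complementary minors gives
$$\det\big(U^T\operatorname{diag}(v)\,U\big)=\frac{\Delta(1/v)}{\Delta(\mathbf 1)}\prod_{i\in I}v_i.\tag{2.4}$$
Operations on vectors, such as $1/v$, are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

2) *The geometric Brascamp–Lieb inequality* [5]. Let $\theta_i$ be unit vectors of a Euclidean space $E$, and let $\gamma_i>0$ satisfy $\sum\gamma_i\theta_i\theta_i^T=\mathrm{Id}_E$. Then for integrable $\varphi_i\ge0$,
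$$\int_E\prod_i\varphi_i(\theta_i\cdot v)^{\gamma_i}\,dv\le\prod_i\Big(\int_{\mathbf R}\varphi_i\Big)^{\gamma_i}.$$

3) *Log-concave densities.* Linear images of log-concave distributions are log-concave. A log-concave density $\varphi$ on the line with mean $a$ and variance $\sigma^2$ satisfies (see, for example, [8])
$$\varphi(t)\le \frac C\sigma\, e^{-c|t-a|/\sigma}.\tag{2.5}$$

## 3. Minimization of ICAR functions and coverings

Let $\mathcal F(P)$ be the class of finite ICAR functions with $f'(z)\le1$ for all $z\in P$. Since $f'(z)\le f(2z)-f(z)$, every finite ICAR function has a positive multiple in this class.

A *method* knows $P$ and chooses points $v\in\mathbf R^n_+$ one after another. At each point it is told the whole restriction of $f$ to the ray through $v$. This includes the value $f(v)$, the minorant (2.1), and the value of the Fenchel–Moreau conjugate of $f$ at $1/v$. The method finally returns a point $\hat x\in P$, which is counted among the chosen points. It *succeeds* if $f(\hat x)\le\min_Pf+\varepsilon$.

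DEFINITION 3.1. The *deterministic complexity* $T_{\rm det}(P,\varepsilon)$ is the least $t$ such that some deterministic method using at most $t$ points succeeds for every $f\in\mathcal F(P)$. The *randomized complexity* $T_{\rm ran}(P,\varepsilon)$ is defined in the same way for randomized methods, which must succeed for each $f$ with probability at least $1/2$.

**Proposition 3.1.** *For $0<\varepsilon<1$ we have*
$$T_{\rm det}(P,\varepsilon)=N(P,\varepsilon),\qquad \tfrac12N^*(P,\varepsilon)\le T_{\rm ran}(P,\varepsilon)\le\lceil N^*(P,\varepsilon)\rceil.$$
*The upper bounds are attained using values of $f$ alone.*

*Proof.* Let $x$ minimize $f$ over $P$. If $x\in P_\varepsilon(z)$, then $f(z)\le f(x)+\varepsilon$ by (2.1). So it is enough to evaluate $f$ at the centres of a covering and return the best one.

For the randomized upper bound, take a fractional covering of mass $M\le N^*/\ln2$. Sample $t=\lceil N^*\rceil$ points independently from the normalized measure. The probability that none of them covers $x$ is at most $e^{-t/M}\le1/2$.

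For the lower bounds, consider the finite IPH function
$$p(v)=\max\{\tau\ge0: v\ge\tau z\ \text{for some } z\in P\}.$$
It equals one on $P$, because $P$ lies in a hyperplane with a strictly positive normal. Choose, in a Borel way, a point $z(v)\in P$ with $v\ge p(v)z(v)$. For $x\in P$ and $\varepsilon<\eta<1$ put
$$p_{x,\eta}(v)=\min\big(p(v),\ (1-\eta)\inf\{\tau\ge0:v\le\tau x\}\big).$$
This is an IPH function in $\mathcal F(P)$, and $p_{x,\eta}(x)=1-\eta$.

Suppose that $p_{x,\eta}(v)\ne p(v)$. Then $p(v)>0$ and $(1-\eta)v\le p(v)x$. Hence $x\in P_\eta(z(v))$.

Run a method on $p$, and let $z_1,\dots,z_t$ be the points $z(v)$ corresponding to the chosen points $v$. If $x$ lies in none of the sets $P_\eta(z_j)$, then the run on $p_{x,\eta}$ is identical. It returns a point of value one, and so it fails.

For a successful deterministic method, the sets $P_\eta(z_j)$ therefore cover $P$ for every $\eta>\varepsilon$. Letting $\eta\downarrow\varepsilon$, we get $t\ge N(P,\varepsilon)$. For a randomized method, the measure $2\,\mathbf E\sum_j\delta_{z_j}$ is a fractional covering for every $\eta>\varepsilon$. By continuity from above it is one for $\varepsilon$ as well. Hence $2t\ge N^*(P,\varepsilon)$. □

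REMARK 3.1. The same proof gives the same bounds for the class of all finite IPH functions, when success means $f(\hat x)\le(1-\varepsilon)^{-1}\min_Pf$.

## 4. Random analytic centres

In this section $P$ is nondegenerate. Let $\mu_I$ be the uniform probability measure on a nonempty face $F_I$, and put
$$\mu=\sum_{I:\,F_I\ne\emptyset}\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{|I|-m}\mu_I.\tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that for every nondegenerate $P$, every $0<\varepsilon<1$ and every $x\in P$,*
$$\mu\{z:x\in P_\varepsilon(z)\}\ge C^{-m}.$$
*If $m=1$, the left-hand side is at least one.*

The proof uses the following construction. Fix $x\in P$ with $x\gg0$, and put
$$u=x/\varepsilon,\qquad R=\{y\in P:0\ll y\le u\}.$$
The set $R$ contains $x$. For $y\in R$ let $I(y)=\{i:y_i<u_i\}$, and let $R_I=\{y\in R:I(y)=I\}$.

The homothety $y\mapsto z=\frac{\varepsilon}{1-\varepsilon}(u-y)$ maps $R_I$ into $\{z\in F_I:x\in P_\varepsilon(z)\}$. So if $R_I\neq\emptyset$, then $A_I$ has rank $m$ and both $R_I$ and $F_I$ have dimension $|I|-m$. It also follows that
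$$\mu\{z:x\in P_\varepsilon(z)\}\ge\sum_{I:\,R_I\ne\emptyset}\frac{|R_I|}{|F_I|}.\tag{4.2}$$

For $w\gg0$ let $y=y(w)$ be the unique maximizer of $\sum_iw_i\ln y_i$ over $R$. It is characterized by the existence of $\lambda\in\mathbf R^m$ such that, with $s=A^T\lambda$ and $I=I(y)$,
$$w_i=s_iy_i\quad(i\in I),\qquad w_i\ge s_iy_i\quad(i\notin I).\tag{4.3}$$
Equivalently, $y_i=\min(u_i,w_i/s_i^+)$ for all $i$. Since $A_I$ has rank $m$, the multiplier $\lambda$ is unique. The point $y$ depends continuously on $w$. So does $\lambda$, because $I(y)$ can only grow under small perturbations.

We write $\Delta$ for the function (2.3) of the current set $I$. Put
$$\ell_i=\frac{y_i}{s_i}\,a_i^T\Big(\sum_{j\in I}\frac{y_j}{s_j}a_ja_j^T\Big)^{-1}a_i\quad(i\in I),\qquad\ell_i=0\quad(i\notin I).$$
For $i\in I$, the number $\ell_i$ is the derivative of $\ln\Delta(v)$ with respect to $\ln v_i$ at $v=y/s$. By (2.3), $0\le\ell_i\le1$ and $\sum_i\ell_i=m$.

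From now on $w_1,\dots,w_n$ are independent exponential random variables with mean one. We shall show that on each $R_I$ the density of $y$ is typically at most $C^m/|F_I|$. The loss is measured by
$$W=\sum_i\ell_i\ln^+w_i.$$

**Lemma 4.1.** *Let $D_I=\{\lambda:s_i>0 \text{ for } i\in I\}$. On $R_I\times D_I$ the pair $(y,\lambda)$ has density*
$$g(y,\lambda)=\frac{\Delta(y/s)}{\sqrt{\Delta(\mathbf 1)}}\Big(\prod_{i\in I}s_i\Big)e^{-T(\lambda)},\qquad T(\lambda)=\sum_{i=1}^ns_i^+y_i.$$
*For almost every $w$ and all $i\in I$ we have $\partial\ln s_i/\partial\ln w_i=\ell_i$.*

*Proof.* Consider the map $(y,\lambda)\mapsto(s_iy_i)_{i\in I}$ on $R_I\times D_I$. It is injective, since its value determines $y$ as the maximizer of a strictly concave function on $R_I$, and then determines $\lambda$.

Its differential is
$$(\dot y,\dot\lambda)\mapsto\operatorname{diag}(s)\big(\dot y+\operatorname{diag}(y/s)A_I^T\dot\lambda\big),\qquad\dot y\in\ker A_I.$$
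Projecting the second summand onto $(\ker A_I)^\perp$, we find that the Jacobian equals $\Delta(y/s)\Delta(\mathbf 1)^{-1/2}\prod_{i\in I}s_i$.

The density of $(w_i)_{i\in I}$ is $\exp(-\sum_{i\in I}s_iy_i)$. Given these weights, the inequalities in (4.3) hold with probability $\exp(-\sum_{i\notin I}s_i^+y_i)$. This proves the formula for $g$.

Almost surely the inequalities in (4.3) are strict. Then $I$ is locally constant and $(y,\lambda)$ is a smooth function of $w$. Differentiating $\sum_{j\in I}a_jw_j/s_j=\text{const}$ with respect to $w_i$ gives
$$\Big(\sum_{j\in I}\frac{y_j}{s_j}a_ja_j^T\Big)\frac{\partial\lambda}{\partial w_i}=\frac{a_i}{s_i}.$$
Hence $\partial s_i/\partial w_i=\ell_i/y_i=\ell_is_i/w_i$. □

**Lemma 4.2.** *If $F_I\ne\emptyset$ and $\lambda\in D_I$, then*
$$|F_I|\Big(\prod_{i\in I}s_i\Big)e^{-\lambda\cdot b}\le\sqrt{\Delta(\mathbf 1)/\Delta(s^{-2})}.$$

*Proof.* The map $z\mapsto(s_iz_i)_{i\in I}$ takes $F_I$ onto a set $F'=(v^0+E)\cap\mathbf R^I_+$, where $E$ is a linear subspace. By (2.4),
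$$|F'|=|F_I|\sqrt{\Delta(s^{-2})/\Delta(\mathbf 1)}\ \prod_{i\in I}s_i.$$
On $F'$ we have $\sum v_i=\lambda\cdot b$. So it suffices to show that $\int_{F'}e^{-\sum v_i}\le1$. This is clear if $E=\{0\}$.

Otherwise, write the orthogonal projection of the $i$-th basis vector onto $E$ as $\sqrt{\gamma_i}\,\theta_i$, with $\theta_i$ a unit vector. Then $\gamma_i\le1$ and $\sum\gamma_i\theta_i\theta_i^T=\mathrm{Id}_E$. Indices with $\gamma_i=0$ contribute constant factors not exceeding one.

For the other indices let $\varphi_i(t)=\exp(-(v_i^0+\sqrt{\gamma_i}\,t)/\gamma_i)$ when $v^0_i+\sqrt{\gamma_i}\,t\ge0$, and $\varphi_i(t)=0$ otherwise. Then $\int\varphi_i=\sqrt{\gamma_i}\le1$, and the Brascamp–Lieb inequality gives the result. □

Let $\rho(y)=\int_{D_I}g(y,\lambda)\,d\lambda$ be the density of $y$ on $R_I$. Expectation with respect to the conditional density $g(y,\cdot)/\rho(y)$ of $\lambda$ is denoted by $\mathbf E_y$.

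**Lemma 4.3.** *For every $y\in R_I$,*
$$\ln\big(|F_I|\rho(y)\big)\le Cm+\mathbf E_yW.$$

*Proof.* All sums below are over $i\in I$. Put $Q=\Delta(y/s)\prod s_i$, so that the conditional density is proportional to $Qe^{-T}$ on the cone $D_I$.

By (2.3), $Q$ is a homogeneous polynomial of degree $|I|-m$ in the $s_i$, with nonnegative coefficients, and
$$\partial\ln Q/\partial s_i=(1-\ell_i)/s_i.$$
By (2.4), $Q$ is a constant multiple of $\det(U^T\operatorname{diag}(s/y)U)$, so it is log-concave. The function $T$ is sublinear, and $T\ge\sum s_iy_i$ grows linearly on $D_I$. Thus $0<\rho(y)<\infty$ and the conditional density is log-concave.

Put $\bar\lambda=\mathbf E_y\lambda$, $\bar s=A^T\bar\lambda$ and $r_i=s_i/\bar s_i$. Each $r_i$ is positive and log-concave with mean one. Let $\sigma_i^2$ be its variance.

1) We first show that
$$\sum\sigma_i^2\le Cm.\tag{4.4}$$
By homogeneity, $\int_{D_I}Qe^{-\tau T}d\lambda$ is proportional to $\tau^{-|I|}$. Hence $\mathbf E_yT=|I|$, and $T(\bar\lambda)\le|I|$ by Jensen's inequality.

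For $\tau>0$ we have $D_I+\tau\bar\lambda\subset D_I$. Therefore
$$1\ge\mathbf E_y\Big[\frac{Q(\lambda+\tau\bar\lambda)}{Q(\lambda)}\,e^{T(\lambda)-T(\lambda+\tau\bar\lambda)}\Big]\ge e^{-\tau|I|}\Big(1+\tau\,\mathbf E_y\sum\frac{1-\ell_i}{r_i}\Big).$$
Letting $\tau\to0$, we get $\mathbf E_y\sum(1-\ell_i)/r_i\le|I|$. Since $\mathbf E_yr_i=1$ and $\sum\ell_i=m$, it follows that
$$\mathbf E_y\sum\Big[(1-\ell_i)\frac{(r_i-1)^2}{r_i}+\ell_i(r_i+1)\Big]\le|I|-2(|I|-m)+|I|+m=3m.$$
Both $(r-1)^2/r$ and $r+1$ are at least $(r-1)^2/(r+1)$. The Cauchy–Schwarz inequality now gives
$$\sum\big(\mathbf E_y|r_i-1|\big)^2\le\sum\mathbf E_y\frac{(r_i-1)^2}{r_i+1}\ \mathbf E_y(r_i+1)\le6m.$$
By (2.5) the density of $r_i$ is at most $C/\sigma_i$, so $\mathbf E_y|r_i-1|\ge c\sigma_i$. This proves (4.4).

2) Let $h$ denote differential entropy for the conditional distribution. Then
$$\ln\rho(y)=h(\lambda)+\mathbf E_y\ln g.$$
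Since $T\ge s\cdot y=\lambda\cdot b$, Lemma 4.2 gives
$$\ln\big(|F_I|\rho(y)\big)\le\mathbf E_y\ln\frac{\Delta(y/s)}{\Delta(s^{-2})}+\frac12\,\mathbf E_y\ln\frac{\Delta(s^{-2})}{\Delta(\bar s^{-2})}+\Big(h(\lambda)+\frac12\ln\Delta(\bar s^{-2})\Big).\tag{4.5}$$
We bound the three terms in turn.

By (2.3), $\ln\Delta(v)$ is a convex function of $(\ln v_i)$. The tangent inequality at $v=y/s$ reads
$$\ln\Delta(s^{-2})\ge\ln\Delta(y/s)-\sum\ell_i\ln(s_iy_i).$$
As $s_iy_i=w_i$, the first term of (4.5) is at most $\mathbf E_yW$.

Again by (2.3),
$$\frac12\ln\frac{\Delta(s^{-2})}{\Delta(\bar s^{-2})}\le\max_{|B|=m}\sum_{i\in B}\ln\frac1{r_i}\le m\ln2+\sum\ln^+\frac1{2r_i}.$$
On $(0,1/2)$ the density of $r_i$ is at most $C\sigma_i^{-1}e^{-c/(2\sigma_i)}\le C\sigma_i^2$, by (2.5). Hence $\mathbf E_y\ln^+(1/(2r_i))\le C\sigma_i^2$. By (4.4) the second term is at most $Cm$.

The third term is the entropy of the $m$-dimensional vector
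$$\xi=\Big(\sum\bar s_i^{-2}a_ia_i^T\Big)^{1/2}(\lambda-\bar\lambda),$$
for which $|\xi|^2=\sum(r_i-1)^2$. The Gaussian distribution maximizes entropy for a given second moment. So by (4.4),
$$h(\xi)\le\frac m2\ln\Big(\frac{2\pi e}{m}\sum\sigma_i^2\Big)\le Cm.$$
The lemma follows. □

Since $\sum\ell_i=m$, it is easy to bound $\mathbf EW$ by a multiple of $m\ln\ln(n+2)$. The next lemma removes the dependence on $n$. Its point is that the multiplier has only $m$ degrees of freedom, so it cannot react strongly to many different weights.

**Lemma 4.4.** $\mathbf EW\le Cm$.

*Proof.* 1) Let $w'$ be obtained from $w$ by increasing the single weight $w_i$, and let $y',s'$ correspond to $w'$. Adding the two optimality inequalities gives $y'_i\ge y_i$.

Since $A(y'-y)=0$, we have $(s'-s)\cdot(y'-y)=0$. For $j\ne i$ the coordinate $y_j=\min(u_j,w_j/s_j^+)$ is a nonincreasing function of $s_j$. Therefore
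$$\sum_{j\ne i}|s'_j-s_j|\,|y'_j-y_j|=(s'_i-s_i)(y'_i-y_i).\tag{4.6}$$

As long as $y_i<u_i$, we have $\ln s_i+\ln y_i=\ln w_i$. By (4.6) and this equality, $s_i$ is then nondecreasing in $w_i$, as is $y_i$. So $\ln s_i$ is a Lipschitz function of $\ln w_i$. Once $y_i$ reaches $u_i$, the pair $(y,\lambda)$ stays constant by (4.3), and $\ell_i=0$.

Let $\ell_i(t)$ be the value of $\ell_i$ when $w_i$ is replaced by $t$. For $K\ge2$ put
$$\Lambda_i(K)=\int_{w_i}^{Kw_i}\ell_i(t)\,\frac{dt}t\le\ln K.$$
Let $s^i$ and $y^i$ correspond to the weights obtained by multiplying $w_i$ by $K$. By Lemma 4.1 and Fubini's theorem, almost surely
$$\Lambda_i(K)=\ln(s^i_i/s_i)\quad(i\in I),\qquad\Lambda_i(K)=0\quad(i\notin I).$$

2) Fix such a $w$. Divide the indices $i\in I$ with $1\le w_i\le2$ into the set $G$ of those with $u_i\ge\frac32y_i$ and the set $G'$ of the others.

Let $i\in G'$. If $y_i$ reaches $u_i$ by the time $w_i$ is doubled, then $\Lambda_i(K)=\Lambda_i(2)$. If it does not, then doubling $w_i$ multiplies $s_i$ by at least $4/3$, so $\Lambda_i(2)\ge\ln(4/3)$. In both cases
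$$\Lambda_i(K)\le4\ln K\cdot\Lambda_i(2)\qquad(i\in G').\tag{4.7}$$

For $G$ consider the square matrix
$$V_{ij}=\frac{s^i_j-s_j}{s_j}\qquad(i,j\in G).$$
Its rank is at most $m$, since each $s^i-s$ lies in the row space of $A$. Also $0\le V_{ii}\le K$.

Let $j\in G$ and $j\ne i$. Then
$$\frac{y^i_j}{y_j}=\min\Big(\frac{u_j}{y_j},\frac1{(1+V_{ij})^+}\Big),\qquad\frac{u_j}{y_j}\ge\frac32.$$
Hence $|y^i_j-y_j|\ge\frac12y_j\min(1,|V_{ij}|)$. As $s_jy_j=w_j\ge1$, the $j$-th term on the left of (4.6) is at least $\frac12\min(|V_{ij}|,V_{ij}^2)$.

The right-hand side of (4.6) is at most
$$V_{ii}s_iy_i^i\le V_{ii}s_i^iy_i^i\le V_{ii}Kw_i\le2KV_{ii}.$$
Thus
$$\sum_{j\in G,\ j\ne i}\min(|V_{ij}|,V_{ij}^2)\le4KV_{ii}\le4K^2.$$
In particular $|V_{ij}|\le4K^2$, so $V_{ij}^2\le4K^2\min(|V_{ij}|,V_{ij}^2)$. Including the diagonal term, we obtain
$$\sum_{j\in G}V_{ij}^2\le17K^3V_{ii}.$$
A matrix of rank at most $m$ satisfies $(\operatorname{tr}V)^2\le m\sum_{i,j}V_{ij}^2$. Consequently
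$$\sum_{i\in G}\Lambda_i(K)\le\operatorname{tr}V\le17K^3m.\tag{4.8}$$

3) The function $\ell_i(\cdot)$ is independent of $w_i$. Put $L(t)=\sum_i\mathbf E\,\ell_i(t)$. Then
$$\int_0^\infty L(t)e^{-t}dt=m,\qquad\mathbf EW=\int_1^\infty L(t)e^{-t}\ln t\,dt.$$
For $w_i\in[1,2]$ we have $[w_i,Kw_i]\supset[2,K]$ and $[w_i,2w_i]\subset[1,4]$. We add (4.7) and (4.8) and take expectations. With $p=e^{-1}-e^{-2}$ this gives
$$p\int_2^KL(t)\frac{dt}t\le17K^3m+4p\ln K\int_1^4L(t)\frac{dt}t\le CK^3m.$$
Therefore
$$\mathbf EW\le m\ln2+\sum_{K=3}^\infty Ke^{1-K}\ln K\int_{K-1}^KL(t)\frac{dt}t\le Cm.$$
The proof is complete. □

*Proof* (of Theorem 4.1). The function $x\mapsto\mu\{z:(1-\varepsilon)z\le x\}$ is upper semicontinuous, and strictly positive vectors are dense in $P$. So we may assume $x\gg0$. By Lemma 4.3, Jensen's inequality and Lemma 4.4,
$$\sum_{I:\,R_I\ne\emptyset}\frac{|R_I|}{|F_I|}=\mathbf E\,\frac1{|F_{I(y)}|\,\rho(y)}\ge\exp(-Cm-\mathbf EW)\ge C^{-m}.$$
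Together with (4.2) this proves the first assertion.

Now let $m=1$. After rescaling the coordinates, $P$ is the unit simplex. Put $k=|I|-1$. For $\lambda>0$ we have $s_i=\lambda$, $T=\lambda$, $\Delta(\mathbf 1)=k+1$ and $\Delta(y/s)\le1/\lambda$. Hence
$$\rho(y)\le\frac1{\sqrt{k+1}}\int_0^\infty\lambda^ke^{-\lambda}d\lambda=\frac{k!}{\sqrt{k+1}}=\frac1{|F_I|},$$
and the expectation above is at least one. □

## 5. Covering numbers and complexity

We now drop the assumption of nondegeneracy. Put
$$\kappa=\min\Big(\frac1{1-\varepsilon},\ \frac nm\Big).$$
Note that $\kappa\le2$ for $\varepsilon\le1/2$.

**Theorem 5.1.** *There is an absolute constant $C$ such that for every $P$ as in Section 2 and every $0<\varepsilon<1$,*
$$\varepsilon^{-d}\le N^*(P,\varepsilon)\le(C\kappa)^m\varepsilon^{-d},\qquad N(P,\varepsilon)\le n\ln n\,(C\kappa)^m\varepsilon^{-d}.$$
*If $m=1$, then $N^*(P,\varepsilon)\le1+\varepsilon^{-1}+\dots+\varepsilon^{-d}$.*

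*Proof.* The lower bound is (2.2).

1) Let $P$ be nondegenerate and put $q=1/\varepsilon$. The mass of the measure (4.1) is at most
$$\sum_{k=0}^d\binom n{k+m}(q-1)^k.$$
By the binomial theorem this is at most $q^n(q-1)^{-m}=q^d(1-\varepsilon)^{-m}$. Since $\binom n{k+m}\le\binom nm\binom dk$, it is also at most $\binom nmq^d\le(en/m)^mq^d$. For $m=1$ it equals $1+q+\dots+q^d$, and $P$ is automatically nondegenerate. The bounds for $N^*$ now follow from Theorem 4.1.

2) For general $P$ choose $b^\nu\to b$ outside the spans of all sets of $m-1$ columns. For large $\nu$ the corresponding polytopes $P^\nu$ are nondegenerate, uniformly bounded, and contain strictly positive vectors. By part 1) they have fractional coverings $\mu^\nu$ of mass at most $(C\kappa)^m\varepsilon^{-d}$. A subsequence converges weakly to a measure $\mu^\infty$ on $P$.

Each $x\gg0$ in $P$ is a limit of points of $P^\nu$. So for every $\delta>0$ the closed set $\{z:(1-\varepsilon)z\le x+\delta\mathbf 1\}$ has $\mu^\infty$-measure at least one. Letting $\delta\downarrow0$ gives the covering inequality at $x$. It extends to all $x\in P$ by upper semicontinuity.

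3) To bound $N$ we use the two-step argument of Rogers [9]. Put $\delta=\varepsilon/n$ and $k=\lceil n/\delta\rceil$. The barycentric subdivision of $P$ has at most $n!$ simplices, since a complete flag of faces is determined by a sequence of $d$ distinct vanishing coordinates. Let $Y$ consist of the points of these simplices whose barycentric coordinates are multiples of $1/k$. Then
$$\#Y\le n!\,(k+1)^d\le n^{5n}\varepsilon^{-d}.$$

Let $x$ have barycentric coordinates $\alpha_0,\dots,\alpha_d$ in one of the simplices. The integer parts of the numbers $k\alpha_j/(1-\delta)$ have sum at least $k+k\delta-n\ge k$. Decreasing them until the sum is $k$, we find $y\in Y$ with $x\ge(1-\delta)y$.

Put $\varepsilon'=\varepsilon-\delta$. We have $(1-1/n)^{-d}\le e$, so parts 1) and 2) give a fractional covering for $\varepsilon'$ of mass $M\le e(C\kappa)^m\varepsilon^{-d}$. Sample $\lceil5Mn\ln n\rceil$ centres independently from it. The expected number of points of $Y$ lying in none of the sets $P_{\varepsilon'}(z)$ is at most $n^{-5n}\,\#Y\le\varepsilon^{-d}$.

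Take an outcome with at most this many uncovered points, and add these points as centres. Since $(1-\delta)(1-\varepsilon')\ge1-\varepsilon$, the sets $P_\varepsilon(z)$ with the resulting centres cover $P$. Their number satisfies the stated bound after $C$ is increased. □

**Theorem 5.2.** *For every $P$ as in Section 2 and every $0<\varepsilon<1$,*
$$\tfrac12\varepsilon^{-d}\le T_{\rm ran}(P,\varepsilon)\le(C\kappa)^m\varepsilon^{-d},\qquad\varepsilon^{-d}\le T_{\rm det}(P,\varepsilon)\le n\ln n\,(C\kappa)^m\varepsilon^{-d}.$$
*On the unit simplex, $T_{\rm ran}\le\lceil2\varepsilon^{-d}\rceil$ for $\varepsilon\le1/2$.*

*Proof.* Combine Proposition 3.1 and Theorem 5.1. □

REMARK 5.1. Let $P$ be nondegenerate. Form a set $I$ by keeping each index independently with probability $1-\varepsilon$. If $F_I\ne\emptyset$, choose $z$ uniformly in $F_I$. The law of $z$ is $(1-\varepsilon)^m\varepsilon^d\mu$, with $\mu$ given by (4.1). By Theorem 4.1, for each $f\in\mathcal F(P)$ this point is an $\varepsilon$-minimizer with probability at least $C^{-m}(1-\varepsilon)^m\varepsilon^d$. For $\varepsilon\le1/2$, repeated trials therefore attain the randomized bound of Theorem 5.2.

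We next show that each factor in the bound for $N^*$ is needed. For a product of polytopes the sets $P_\varepsilon(z)$ are products. So the lower bounds obtained from probability measures, as before (2.2), multiply.

EXAMPLE 5.1. Let $m\le d$, and let $P$ be the product of $m-1$ segments and a simplex of dimension $d-m+1$. On each segment take the uniform measure on $\lceil1/\varepsilon\rceil$ equally spaced points, including the ends. A copy of ratio $\varepsilon$ contains at most one of these points. On the simplex take the uniform measure. We obtain
$$N^*(P,\varepsilon)\ge\big(\varepsilon\lceil1/\varepsilon\rceil\big)^{m-1}\varepsilon^{-d}.$$
Thus, for fixed $\varepsilon$ with $1/\varepsilon$ not an integer, the worst-case complexity is $\varepsilon^{-d}e^{o(d)}$ if and only if $m=o(d)$.

EXAMPLE 5.2. Put $k=\lfloor\kappa\rfloor$. Let $P$ be the product of $m-1$ simplices with $k$ vertices each and one simplex in the remaining variables. A smaller copy of a simplex contains at most one vertex, and $\varepsilon^{k-1}\ge(1-1/k)^{k-1}\ge1/e$. Using the uniform measure on the vertices of the first $m-1$ factors, we get
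$$N^*(P,\varepsilon)\ge\Big(\frac{\kappa}{2e}\Big)^{m-1}\varepsilon^{-d}.$$

REMARK 5.2. Wang and Xue [14] proved that the translative covering density of a $d$-simplex exceeds $d/e$. Hence on the simplex $T_{\rm det}>(d/e)\varepsilon^{-d}$ for all sufficiently small $\varepsilon$. The factor $n\ln n$ in Theorem 5.2 is therefore sharp up to the logarithm, and randomization saves a factor of order at least $d$.

For a $d$-dimensional convex body $K$, let $\Gamma_{2^d}(K)$ be the least $\varepsilon$ such that $2^d$ translates of $\varepsilon K$ cover $K$. Comparing volumes shows that $\Gamma_{2^d}(K)\ge1/2$.

**Corollary 5.1.** *Let $d\ge2$, and let the $d$-polytope $K$ be an affine image of a polytope with at most $d+m$ facets. This holds, in particular, if $K$ has at most $d+m$ facets or at most $d+m$ vertices. Then for $0<\varepsilon<1$, $K$ is a union of at most*
$$(d+m)\ln(d+m)\,\Big(\frac C{\varepsilon(1-\varepsilon)}\Big)^m\varepsilon^{-d}$$
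*translates of $\varepsilon K$. Moreover,*
$$\frac12\le\Gamma_{2^d}(K)\le\frac12+C\,\frac{m+\ln d}{d}.$$

*Proof.* Let $K$ be the image of a polytope of dimension $d'\ge d$ with $d'+m'\le d+m$ facets. Then $m'\le m$ and $d'-d\le m$. Apply Theorem 5.1 to this polytope and take the images of the covering sets. This gives the first assertion.

For the second, put $\tau=C_1(m+\ln d)/d$ with a large absolute constant $C_1$. If $\tau\ge1/4$, then $\Gamma_{2^d}(K)\le1\le\frac12+2\tau$. Otherwise $m\le d$. For $\varepsilon=\frac12+\tau$ the number of translates is then at most
$$(2d)^2(6C)^me^{-\tau d}\,2^d\le2^d.$$
The desired result follows. □

REMARK 5.3. We have not tried to optimize the constant in Theorem 4.1, and we do not know whether it can be taken equal to one when $m>1$. This would mean that (4.1) is always a fractional covering. It would give $N^*(P,\varepsilon)\le\sum_F(1/\varepsilon-1)^{\dim F}$ for every simple polytope, the sum being over the nonempty faces. Theorem 4.1 proves this inequality for simplices, and up to the factor $C^m$ in general.
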